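# NONNEGATIVE POLYNOMIAL OPTIMIZATION OVER $\ell^p$ SPHERES: SUBEXPONENTIAL ALGORITHMS ABOVE THE NP-HARD EXPONENT $d-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a $d$-linear form with nonnegative coefficients, $d\ge3$, is NP-hard over Euclidean spheres and is equivalent to a convex program over $\ell^d$ spheres. We study the exponents in between. Fix $d$, a rational $p$ with $d-1<p<d$, and $\gamma>0$. We give a deterministic algorithm that locates every nonnegative global maximizer in dimension $n$ to within $\varepsilon$, in time $\exp(O(n^\gamma\log^3(1/\varepsilon)))$ up to a polynomial factor. At $p=d-1$, inverse-polynomial accuracy is NP-hard. Under the exponential time hypothesis, NP-hardness at this accuracy therefore ends at $d-1$, although convexity begins only at $d$. The same time bound holds for the $p\to q$ norm of a nonnegative matrix, for all fixed rational $1<p<q$.

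**Key words.** nonnegative tensor, global optimization, Perron–Frobenius theory, hypercontractive norm, subexponential algorithm

**AMS subject classifications.** 90C26, 90C60, 15A69

## 1. Introduction

Best rank-one approximations of nonnegative tensors, spectral radii of hypergraphs, and hypercontractive constants of Markov kernels all come from maximizing a polynomial with nonnegative coefficients under norm constraints. Zhou, Caccetta, Teo, and Wu [25] showed that this problem is NP-hard over Euclidean spheres in degree $d>2$. They approximated it by passing to the $\ell^d$ norm, for which it becomes a convex program. We ask where, between the exponents $2$ and $d$, the NP-hardness ends.

Let $\mathcal T=(T_e)_{e\in[n]^d}$ be a nonzero nonnegative tensor with rational entries, and fix rational $p_1,\dots,p_d>1$. Our model is

$$(P)\qquad \Lambda=\max\ F(x)=\sum_e T_e\,x^1_{e_1}\cdots x^d_{e_d}\quad\text{s.t. }\|x^i\|_{p_i}\le1,\ \ i=1,\dots,d.$$

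Put $a_i=1/p_i$, $A=\sum_i a_i$, and $\theta=A-\min_i a_i$.

If $A\le1$, then $F$ is concave on the nonnegative orthant in the variables $(x^i_v)^{p_i}$ [2], and $(P)$ can be solved to any accuracy in polynomial time; see [9, 25] and, for matrices, [5, 21]. This is also the range of the Perron–Frobenius theorems for tensors [10, 12].

Less is known when $A>1$. The power method still converges globally for positive matrices with a small Birkhoff contraction ratio [11]. For connected hypergraphs and a common exponent $p\in(d-1,d)$, nonnegative maximizers are positive but need not be unique [19]. NP-hardness is known for integer $p$ when $2p$ divides the degree [9]. On the Euclidean sphere there are an additive quasi-polynomial scheme [4] and an approximation within $O((n/k)^{d/4-1/2})$ in time $n^{O(k)}$ [6]. For hypercontractive norms of matrices with arbitrary signs, there are a subexponential algorithm for a promise problem [3], polynomial approximation factors [15], and hardness results [3, 7]. None of these algorithms gives high accuracy in subexponential time for all nonnegative inputs.

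We treat all nonnegative tensors under the condition

$$\theta<1<A.\tag{1.1}$$

For a common exponent this means $d-1<p<d$. For $d=2$ it is the whole nonconvex range.

DEFINITION 1.1. *An $\varepsilon$-list for $(P)$ is a finite set of feasible points which contains, for each nonnegative global solution $x_*$, a point $x$ with $\|x^i-x_*^i\|_{p_i}\le\varepsilon$ for all $i$.*

By multilinearity, the best point of an $\varepsilon$-list has value at least $(1-d\varepsilon)\Lambda$.

TABLE 1. *Complexity of $(P)$ at relative accuracy $1/\mathrm{poly}(n)$, for fixed $d\ge3$ and a fixed common rational exponent $p$.*

| Exponent | Complexity | Source |
|---|---|---|
| $p\ge d$ | polynomial time | convexity [2, 9, 25] |
| $d-1<p<d$ | time $\exp(O(n^\gamma))$ for every $\gamma>0$ | Theorem 4.1 |
| integer $p$, $2\le p\le d-1$ | NP-hard | Theorem 2.1; [25] for $p=2$ |

**Contributions.** Our main result, Theorem 4.1, is that under (1.1) an $\varepsilon$-list can be computed in time $\exp(O(n^\gamma\log^3(1/\varepsilon)))$, up to a polynomial factor, for every fixed $\gamma>0$. No irreducibility is assumed. In particular, the nonnegative maximizers are covered by subexponentially many small balls, which is a weak form of Perron–Frobenius uniqueness.

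In section 2, we show that at $p=d-1$ the problem is NP-hard and this covering property fails. We also restate $(P)$ in terms of entropy. In section 3, we prove that every maximizer is close to the output of a short program built from a few elementary operations. In section 4, we refine these outputs to any accuracy. Section 5 lists what remains open.

We write $H$ for entropy, $H_2$ for binary entropy, and $D(\nu\|w)=\sum\nu\log(\nu/w)$. For a measure $\nu$ on $[n]^d$, $\nu_i$ is its $i$th marginal and $\nu|_B$ is its normalized restriction to $B$. Constants and $o(1)$ terms depend only on the fixed parameters. We always take $n$ large, which can be arranged by padding $\mathcal T$ with zeros.

## 2. NP-hardness and an entropy formulation

LEMMA 2.1 (see [20]). *Let $\mathcal T$ be symmetric in a set $B$ of blocks with common exponent $p\ge2$, and let $x\ge0$ be feasible. Replacing each $x^i$, $i\in B$, by the entrywise mean $z=(|B|^{-1}\sum_{i\in B}(x^i)^p)^{1/p}$ preserves feasibility and does not decrease $F$.*

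*Proof.* For two blocks $x,y$, the Cauchy–Schwarz and power mean inequalities give $x_uy_v+x_vy_u\le2z_uz_v$. For more blocks, average pairs repeatedly and pass to the limit. □

The next reduction extends that of Nesterov [18] for $p=2$.

THEOREM 2.1. *Let the common exponent $p$ be an integer with $2\le p\le d-1$. Then computing $\Lambda$ to relative accuracy $n^{-2}$ is NP-hard. Moreover, for some tensors every $(1/5)$-list has $2^{\Omega(\sqrt n)}$ points.*

*Proof.* Blocks of dimension one can be appended, so let $d=p+1$. For a graph with $k$ vertices and clique number $\omega\ge2$, take $n=k^2$ and
$$F(x)=\sum_{\{u,v\}\text{ an edge}}(x^1_ux^2_v+x^1_vx^2_u)\,x^3_{uv}\cdots x^d_{uv}.$$
By Hölder's inequality, the maximum over the last $p-1$ blocks is $(\sum(x^1_ux^2_v+x^1_vx^2_u)^p)^{1/p}$. By Lemma 2.1 we may take $x^1=x^2$. The Motzkin–Straus theorem [17] says that the maximum of $\sum_{\{u,v\}}y_uy_v$ over the simplex is $(1-1/\omega)/2$. Hence $\Lambda^p=2^{p-1}(1-1/\omega)$, and accuracy $n^{-2}$ determines $\omega$.

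Every maximum clique gives a maximizer with $x^1$ constant on that clique. In the complement of a perfect matching, there are $2^{\Omega(k)}$ maximum cliques any two of which differ on at least a quarter of the matched pairs. The corresponding vectors $x^1$ are at distance at least $1/2$. □

From now on (1.1) holds. Regard $E=\{e:T_e>0\}$ as a $d$-partite hypergraph.

LEMMA 2.2. *The support of a nonnegative global solution is the vertex set of one connected component of $E$.*

*Proof.* Suppose an edge has some but not all of its vertices in the support. Give each missing vertex the value $s^{a_i}$ and rescale its block. This gains $\Omega(s^\theta)$ and loses $O(s)$, which is impossible for small $s$. So the support is a union of components. Let $m_{ic}$ be the mass of $(x^i)^{p_i}$ on component $c$. Then
$$1\le\sum_c\prod_i m_{ic}^{a_i}\le\sum_c\Big(\sum_i \frac{a_i}{A}m_{ic}\Big)^A.$$
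Since $A>1$, one component carries all the mass. □

We treat each component separately and discard unused vertices. Thus we may assume that all nonnegative global solutions are positive.

The following is the entropic form of a Brascamp–Lieb inequality; see [8]. For probability vectors $r=(r_1,\dots,r_d)$, let
$$w[r](e)=\Lambda^{-1}T_e\prod_i r_i(e_i)^{a_i},\qquad Z(r)=w[r](E)\le1,\qquad \bar w[r]=w[r]/Z(r).$$
For a distribution $q$ on $E$, $w[q]$ and $\bar w[q]$ are formed from the marginals of $q$. Computing $\bar w$ does not require $\Lambda$. The *slack* of a distribution $\nu$ on $E$ is $S(\nu)=D(\nu\|w[\nu])\ge0$. The definitions give

$$D(\nu\|w[r])=S(\nu)+\sum_i a_iD(\nu_i\|r_i),\tag{2.1}$$

$$w[r](B_1\times\cdots\times B_d)\le\prod_i r_i(B_i)^{a_i}.\tag{2.2}$$

Let $\nu'$ be a random distribution with mean $\nu$. Put $I=\mathbb E D(\nu'\|\nu)=H(\nu)-\mathbb EH(\nu')$, and define $I_i$ likewise from the $i$th marginals. Since $S(\nu)$ is $\sum a_iH(\nu_i)-H(\nu)$ plus a linear function,

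$$\mathbb E S(\nu')=S(\nu)+I-\sum_i a_iI_i.\tag{2.3}$$

Splitting $\nu$ along a set $B$ gives

$$\nu(B)S(\nu|_B)\le S(\nu)+H_2(\nu(B)).\tag{2.4}$$

For a nonnegative global solution $x_*$ and $r_i=(x_*^i)^{p_i}$, we call $\mu=w[r]$ an *optimal distribution*. By (2.1), $S(\mu)=0$, $\mu_i=r_i$, and $S(\nu)\le D(\nu\|\mu)$ for every $\nu$.

We use three standard facts.

- (F1) If $w$ has mass at most one, then $\mathbb E_\nu\log_+(\nu/w)\le D(\nu\|w)+1$.
- (F2) If $|u|\le1$ and $\mathbb E_\nu u-\mathbb E_q u\ge\alpha>0$, then replacing $q$ by the normalization of $qe^{\alpha u}$ lowers $D(\nu\|q)$ by at least $\alpha^2/2$.
- (F3) $D((1-\rho)\nu+\rho\nu'\|q)\ge(1-\rho)D(\nu\|q)-H_2(\rho)$.

## 3. A short list of approximate solutions

Fix $0<\gamma<1/5$. A *program* is a sequence of steps, each producing a distribution on $E$ from those already available. A step produces one of the following:

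1. the uniform distribution or a point mass;
2. $\bar w[q]$, which we call a power step;
3. $q'_i(e_i)\,q(e\mid e_i)$, which replaces the $i$th marginal of $q$ by that of $q'$ (undefined conditionals are taken uniform);
4. a convex combination of two distributions, with a rational weight of $O(\log n)$ bits;
5. one of the updates in the proof of Lemma 3.2.

In a program of length at most $n$, each step takes polynomial time and is specified by $O(\log n)$ bits. We shall enumerate all short programs, so it suffices to prove that a good one exists.

### 3.1. Regular partitions

Let $q$ be a distribution on $E$ with $q\ge n^{-b}$, where $b=d+1$. For $\Omega\subseteq E$, norms and kernels are taken with respect to $q|_\Omega$. Call $\Omega$ *$(j,M,\lambda)$-regular* if it has $j$ partitions, the $i$th refining the partition by $e_i$, whose conditional expectation operators satisfy
$$\|P_j\cdots P_1-L\|_{\infty\to1}\le\lambda$$
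for an operator $L$ with kernel bounded by $M$ in absolute value.

In the next proof, the passage from a large trace to a small nonexpanding set follows Arora, Barak, and Steurer [1].

LEMMA 3.1. *For $1\le j\le d$ and $\eta>0$ there is $\beta>0$ with the following property. Every $\Omega\subseteq E$ can be partitioned in polynomial time into $(j,n^\eta,n^{-\beta})$-regular parts, each given with its operator $L$, so that every vertex in blocks $1,\dots,j$ meets at most $n^\eta$ parts.*

*Proof.* For $j=1$, partition by $e_1$. For $j>1$, set $\xi=\eta/8$. Choose, in this order, a large integer $t\ge b/\xi$, a small $\eta'$, the corresponding $\beta'$ for $j-1$, and a small $\beta\le\beta'/2$. Put $\lambda=n^{-2\beta}$ and $\varrho=n^{-b/t}/20$.

Partition $\Omega$ into parts $U$ by the induction hypothesis. Form a bipartite multigraph whose nodes are these parts and the vertices of block $j$ that meet $\Omega$. Each $e\in\Omega$ joins its part to $e_j$ with weight $q|_\Omega(e)$. Let $\pi$ be the weighted degree, which has total mass $2$. For $G\subseteq\Omega$, let $W_G$ be the random walk operator on $L^2(\pi)$ with the transitions outside $G$ deleted. It is self-adjoint and contracts $L^1$ and $L^2$.

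*Claim.* If $\operatorname{tr}W_G^{2t}>2n^{4\xi}$, we can find a nonempty $\Omega'\subseteq G$ with $q(\Omega')\le n^{-\xi}q(\Omega)$, in which every node $z$ that is touched has weighted degree at least $\varrho\pi(z)$.

To prove this, write $f_k=W_G^k(1_z/\pi(z))$. The trace equals $\sum_z\pi(z)\|f_t\|_2^2$, so some $z$ has $\|f_t\|_2>n^{2\xi}$. Since $\|f_0\|_2^2\le n^b$, some $k<t$ has $\|f_{k+1}\|_2\ge n^{-b/2t}\|f_k\|_2$. Let $B$ be the set where $f_k$ or $f_{k+1}$ exceeds $n^{2\xi}$. Both functions have $L^1$ norm at most one. Hence $\pi(B)\le2n^{-2\xi}$, and each has at most a fraction $n^{-\xi}$ of its $L^2$ norm outside $B$. Therefore
$$\|1_BW_G1_B\|\ge n^{-b/2t}-2n^{-\xi}>2\sqrt\varrho .$$
Repeatedly delete from $B$ a node $z$ whose $G$-degree into the remaining nodes is below $\varrho\pi(z)$. If all nodes were deleted, orienting edges by deletion time would give $1_BW_G1_B=W'+W'^*$ with $\|W'\|_{\infty\to\infty}\le\varrho$ and $\|W'\|_{1\to1}\le1$. The norm would then be at most $2\sqrt\varrho$. So some nodes survive, and the edges of $G$ between them form $\Omega'$. This proves the claim.

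Start from $G=\Omega$, and remove such sets $\Omega'$ until $\operatorname{tr}W_G^{2t}\le2n^{4\xi}$. A node touches at most $1/\varrho$ removed sets, so a vertex in blocks $1,\dots,j$ meets at most $n^{\eta'}/\varrho$ of them.

Suppose first that $q|_\Omega(\Omega\setminus G)\le\lambda$. We show that $\Omega$ itself is regular, and we undo the removals. Combine the data of the parts $U$ into block diagonal operators $\Pi=P_{j-1}\cdots P_1$ and $L'$. Let $P_j$ condition on $e_j$, let $P$ condition on the part $U$, and put $Y=P_j1_GL'$. Since $\Pi$ contracts $L^\infty$,
$$\|P_j\Pi-Y\|_{\infty\to1}\le\lambda+n^{-\beta'}.$$
The kernel of $Y$ is dominated by that of $n^{\eta'}P_j1_GP$. The nonzero singular values of $P_j1_GP$ are the positive eigenvalues of $W_G$. Hence $\operatorname{tr}(Y^*Y)^t\le n^{2t\eta'+4\xi}$. Checking each singular value shows that
$$Y'=Y(Y^*Y)^t\big((Y^*Y)^t+\lambda^{2t}\big)^{-1}$$
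satisfies $\|Y-Y'\|_{2\to2}\le\lambda$ and $\|Y'\|_{HS}^2\le\lambda M$, where $M=\lambda^{1-2t}n^{2t\eta'+4\xi}$. Setting to zero the kernel entries of $Y'$ above $M$ in absolute value changes it by at most $\lambda$ in the $\infty\to1$ norm. For small $\eta'$ and $\beta$, we have $M\le n^\eta$, and the total error is at most $4\lambda\le n^{-\beta}$.

Otherwise, set the removed sets aside and restart with $G$ in place of $\Omega$. After $O(\lambda^{-1}\log n)$ restarts, what remains is regular or empty. Then process recursively each set that was set aside. The recursion has at most $1+b/\xi$ levels. A vertex therefore meets at most
$$\big(O(n^{2\beta+\eta'+b/t}\log n)\big)^{1+b/\xi}\le n^\eta$$
final parts, if $t$ is large and $\eta',\beta$ are small. The sets at each level are disjoint, so the running time is polynomial. □

### 3.2. Dominated distributions

For a product measure $q$, Han's inequality [13] bounds the sum of the divergences of the $d$ marginals that omit one coordinate by $(d-1)D(\nu\|q)$. We obtain an inequality of the same shape, (3.1), for a general $q$ after finitely many corrections. The correction scheme is the usual boosting argument; see [22].

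LEMMA 3.2. *There is $\beta>0$ such that, whenever $\nu\le n^\beta w[\hat q]$, a program of length at most $n^\gamma$ starting from $\hat q$ produces $q\ge n^{-d-1}$ with*
$$D(\nu\|q)\le S(\nu)/(1-\theta)+o(1).$$

*Proof.* Put $\eta=\gamma(1-1/A)/16$, and let $\beta_0$ be given by Lemma 3.1 for $j=d$. Set
$$\beta=\min(\beta_0,\eta)/5,\qquad \rho=n^{-\beta},\qquad \alpha=n^{-\gamma/3},\qquad K=2n^{2\beta}.$$
Let $q^0$ be the average of $\bar w[\hat q]$ and the uniform distribution, and let $\tilde\nu=(1-\rho)\nu+\rho q^0$. We keep $q\ge\rho q^0$. Then $q\ge n^{-d-1}$, and both $\nu$ and $\tilde\nu$ are at most $Kq$.

The *projection* of a positive distribution $q$ is $q^\sharp=\max(cq,\rho q^0)$, with $c$ chosen to give mass one. It does not increase $D(\tilde\nu\|\cdot)$; see [14]. Indeed, $\log(q^\sharp/q)$ is minimal wherever $q^\sharp>\rho q^0$, and $\tilde\nu\ge q^\sharp$ elsewhere. Thus $\mathbb E_{\tilde\nu}\log(q^\sharp/q)\ge D(q^\sharp\|q)\ge0$.

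Given $q$, partition $E$ by Lemma 3.1. A *test* is a function $\pm n^{-\eta}L_\Omega(e,\cdot)$, extended by zero, where $\Omega$ is a part and $e\in\Omega$. An *update* replaces $q$ by the projection of either $(1-\rho)\bar w[q]+\rho q^0$ or the normalization of $qe^{\alpha u}$ for a test $u$.

Start at $q^0$, and update as long as some update lowers $D(\tilde\nu\|q)$ by at least $\alpha^2/4$. This stops after $O(\alpha^{-2}\log n)$ updates. For the final $q$, write $\tilde D=D(\tilde\nu\|q)$ and $\tilde D_i=D(\tilde\nu_i\|q_i)$. By (F2), $|\mathbb E_{\tilde\nu}u-\mathbb E_qu|\le\alpha$ for every test. We claim that

$$\sum_i\tilde D_i\le(d-1)\tilde D+o(1).\tag{3.1}$$

Call a part $\Omega$ *heavy* if $w[\hat q](\Omega)>n^{-\gamma/8}$, and *light* otherwise. There are at most $n^{\gamma/8}$ heavy parts. Let $\Omega_i$ be the set of vertices of block $i$ that meet $\Omega$. By (2.2) and the AM–GM inequality,
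$$\sum_\Omega w[\hat q](\Omega)^{1/A}\le\sum_\Omega\sum_i\frac{a_i}A\hat q_i(\Omega_i)\le n^\eta .$$
So the light parts have total $w[\hat q]$-mass at most $n^{-\eta}$, and total $\nu$-mass at most $n^{\beta-\eta}$.

Combine the partitions of all parts into $d$ partitions of $E$, with operators $P_i$ on $L^2(q)$. Put $\Pi=P_d\cdots P_1$ and $f=\tilde\nu/q$. The operator $\Pi$ is block diagonal. The light parts contribute to $\langle f,\Pi f\rangle$ at most
$$\|f1_{\rm light}\|_2^2\le2Kn^{\beta-\eta}+2\rho.$$
On a heavy part write $\Pi f=1+(\Pi-L_\Omega)(f-1)+L_\Omega(f-1)$. Its contribution is at most $\tilde\nu(\Omega)+q(\Omega)K^2n^{-\beta_0}+Kn^\eta\alpha$. Altogether $\langle f,\Pi f\rangle\le1+O(\rho)$.

Consider the chain $e^1,\dots,e^{d-1}$ in which $e^1\sim q$, and $e^k$ is drawn from $q$ conditioned on the cell of $e^{k-1}$ in the $k$th partition. Form the same chain with $\tilde\nu$. Put $D_i^*=\mathbb E_{\tilde\nu}\log P_if\ge\tilde D_i$. The divergence of the second chain from the first is
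$$(d-1)\tilde D-\sum_{1<k<d}D_k^*.$$
The function $(P_1f)(e^1)\,(P_df)(e^{d-1})$ has mean $\langle f,\Pi f\rangle$ under the first chain. By the variational formula for divergence, the displayed quantity is at least $D_1^*+D_d^*-\log\langle f,\Pi f\rangle$. This proves (3.1).

Since $\tilde D_i\le\tilde D$, (3.1) gives $\sum a_i\tilde D_i\le\theta\tilde D+o(1)$. The power update gains less than $\alpha^2/4$. Hence joint convexity, (2.1), and (F3) give
$$\tilde D\le D(\nu\|\bar w[q])+o(1)\le S(\nu)+\sum_i a_i\tilde D_i+o(1).$$
So $\tilde D\le S(\nu)/(1-\theta)+o(1)$, and (F3) completes the proof. □

### 3.3. Removing the domination hypothesis

Until the end of the proof of Lemma 3.5, logarithms are to base $n$. Entropies are then at most $d$, and additive constants become $o(1)$. Put $N=\lceil n^\gamma\rceil$.

A *state* is a pair $(\nu,q)$ with $D=D(\nu\|q)<\infty$. Write $D_i=D(\nu_i\|q_i)$ and $S=S(\nu)$. A *refinement of length $\ell$* is a random state $(\nu',q')$ with finitely many outcomes, such that $\mathbb E\nu'=\nu$ and each $q'$ is produced from $q$ by a program of length at most $\ell$. Its *cost* is the quantity $I$ in (2.3), and its *gain* is $J=D-\mathbb ED'$. Put also $J_i=D_i-\mathbb ED_i'$.

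The quantities $I,I_i,J,J_i$ add, in expectation, when the outcomes are refined further. For a price $\sigma\ge0$ and $\ell\ge1$, let
$$g_{\sigma,\ell}=\sup\,(J-\sigma I)\ge0,$$
the supremum being over refinements of length $\ell$. Refinements are used only in the analysis. Part (ii) below is a form of the copy construction of [24].

LEMMA 3.3. (i) *Every state satisfies*
$$D\le d+g_{\sigma,\ell},\qquad D\le\sum_i a_iD_i+S+g_{\sigma,\ell},\qquad D\le g_{0,\ell}.$$

(ii) *Given a refinement of length $\ell$, there is one of length $\ell+1$, its $i$-copy, whose gain is $J_i$ and whose cost and $i$th marginal cost both equal $I_i$. In particular, $J_i\le\sigma I_i+g_{\sigma,\ell+1}$.*

(iii) *Let $\delta>0$. A random state with $\mathbb ED\le d+1$ has a further refinement of length at most $2(d+1)\ell/\delta$, with $J\ge\sigma I$, after which $\mathbb Eg_{\sigma,\ell}\le\delta$.*

*Proof.* For (i), use the uniform distribution, the power step with (2.1), and the splitting of $\nu$ into point masses, respectively.

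For (ii), take the outcomes $\nu'_i(e_i)\nu(e\mid e_i)$ and $q'_i(e_i)q(e\mid e_i)$, and apply the chain rule.

For (iii), while $\mathbb Eg_{\sigma,\ell}>\delta$, refine each outcome so that $J-\sigma I\ge g_{\sigma,\ell}/2$. Each round lowers $\mathbb ED$ by at least $\delta/2$. □

LEMMA 3.4. *For all $\sigma,\eta>0$ there are $\delta>0$ and $k$ such that every state with $S\le\delta$ and $g_{\sigma,kN}\le\delta$ has $D\le\eta$.*

*Proof.* We prove this for small $\sigma$, and then show that $\sigma$ can be increased by a fixed factor.

*Small prices.* Take $\beta$ from Lemma 3.2, and let $\sigma\le\beta/(8dA)$. Put $B=\{\nu\le n^{\beta/2}w[q]\}$. By (F1) and (2.1),
$$\nu(E\setminus B)\le2(AD+S)/\beta+o(1).$$
If $\nu(B)\ge1/2$, split $\nu$ into $\nu|_B$ and point masses, and apply Lemma 3.2 to $\nu|_B$. Otherwise split all of $\nu$ into point masses. In both cases $I\le2d\,\nu(E\setminus B)+o(1)$, and (2.4) gives $\mathbb ED'\le S/(1-\theta)+o(1)$. Hence $D\le g_{\sigma,N}+D/2+O(S)+o(1)$, as required.

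Now put $R=1+(1-\theta)(A-1)>1$. Assume the lemma for $\sigma'$, let $\sigma'<\sigma<R\sigma'$, and fix $\sigma''$ with $\sigma/R<\sigma''<\sigma'$. Given $\eta\in(0,1)$, take $\delta'\le1$ and $k'$ from the statement for $\sigma'$. We choose $m$ large, then $\delta\le\eta\delta'$ small, and then $k$ large. It suffices to prove $D=O(\eta)$, with a constant independent of $\eta$.

*A refinement with little slack.* Put $\sigma_j=\sigma(1-j/m)$. For $j=1,\dots,m$, apply Lemma 3.3(iii) with price $\sigma_j$ and a length $\ell_j$. The lengths are chosen backwards from $\ell_m=k'N$, so that $\ell_{j-1}$ exceeds both $\ell_j$ and the length of stage $j$. Finally, $\ell_0=kN$ exceeds the total length by at least two.

Superscripts denote the costs and gains of a stage, and $S_j$ is the mean slack after stage $j$. Lemma 3.3(ii), averaged over outcomes, gives $J_i^j\le\sigma_{j-1}I_i^j+\delta$. Since $\sigma_m=0$, the mean divergence after the last stage is at most $\delta$. By Lemma 3.3(i),

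$$D\le\sum_i a_iD_i+2\delta.\tag{3.2}$$

Using (2.3), we obtain
$$\sum_j\sigma_jI^j\le D\le\sum_{i,j}a_iJ^j_i+O(\delta)\le\sum_j\sigma_{j-1}(I^j-S_j+S_{j-1})+O(m\delta).$$
Sum by parts, and use $\sum_jI^j\le d$ and $S_0\le\delta$. This gives
$$\sum_{j=1}^mS_j\le d+O(m^2\delta)\le d+1.$$
A fixed positive proportion of the prices $\sigma_j$ lie in $[\sigma'',\sigma']$. For large $m$, one of them has $S_j\le\eta\delta'$. Stop after this stage.

By Markov's inequality, with probability at least $1-2\eta$ the outcome satisfies the hypotheses for $\sigma'$, and so has divergence at most $\eta$. The other outcomes have divergence at most $d+g_{\sigma_j,\ell_j}$. We have therefore found a refinement of the original state with

$$\mathbb ED'=O(\eta),\qquad I\le D/\sigma''.\tag{3.3}$$

*Copying twice.* Put $c_i=D-D_i\ge0$. After the $i$-copy of (3.3), the mean divergence is at most $c_i+O(\eta)$. Its gain on block $l$ is thus at least $D_l-c_i-O(\eta)$. Its marginal costs $I^{(i)}_l$ satisfy
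$$\sum_{l\ne i}a_lI_l^{(i)}\le(1-a_i)I_i+\delta,$$
by (2.3) and the nonnegativity of slack. Applying Lemma 3.3(ii) to the $i$-copy, for each $l\ne i$, yields
$$\sum_{l\ne i}a_l(D_l-c_i)\le\sigma(1-a_i)I_i+O(\eta).$$
By (3.2), the left side is at least $(1-a_i)D-(A-2a_i)c_i-2\delta$. Also $A-2a_i\le\theta-a_i\le\theta(1-a_i)$. Hence
$$D-\theta c_i\le\sigma I_i+O(\eta).$$
Multiply by $a_i$ and sum. We have $\sum a_ic_i\le(A-1)D+2\delta$ by (3.2), and $\sum a_iI_i\le I+\delta$ by (2.3). The result is
$$RD\le(\sigma/\sigma'')D+O(\eta).$$
Since $\sigma/\sigma''<R$, we conclude that $D=O(\eta)$. □

The sampling step in the next proof is a version of Wyner's soft covering argument [23].

LEMMA 3.5. *For each $\eta>0$ there is $\delta>0$ such that, for every $\nu$ with $S(\nu)\le\delta$, some program of length $O(n^{3\gamma})$ produces $q$ with $D(\nu\|q)\le\eta$.*

*Proof.* Take $\delta$ and $k$ from Lemma 3.4 for $\sigma=d/\gamma$, and start with the uniform $q$. If $g_{\sigma,kN}\le\delta$, we are done. Otherwise take a refinement of length $kN$ with $J-\sigma I>\delta$. We turn it into a single distribution $\bar q$ with $D(\nu\|\bar q)\le D-\delta/2$, using $O(n^{3\gamma})$ steps. This can happen at most $2d/\delta$ times.

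Draw an outcome $(\nu',q')$ and then $e\sim\nu'$. Put $Y=\log_+(\nu'(e)/q'(e))$ if $\nu'(e)\le n^\gamma\nu(e)$, and $Y=d$ otherwise. Two applications of (F1) give
$$\mathbb EY\le\mathbb ED'+\sigma I+o(1)\le D-\delta+o(1).$$
Let $\tau=1/\ln n$ and $y(e)=\mathbb E[Y\mid e]/(1-\tau)$. Given $e$, the event $Y\le y(e)$ has probability at least $\tau$.

Fix $e$ in the support of $\nu$ with $y(e)<d$. As a function of the outcome,
$$X_e=\frac{\nu'(e)}{\nu(e)}\,1[Y\le y(e)]$$
lies in $[0,n^\gamma]$, has mean at least $\tau$, and satisfies $q'(e)\ge n^{-y(e)}\nu(e)X_e$. By Chernoff's bound, there are $N^2$ outcomes on which the average of $X_e$ is at least $\tau/2$ for all such $e$.

Average their distributions $q'$, and mix the result equally with the uniform distribution, which takes care of the edges with $y(e)\ge d$. We obtain $\bar q(e)\ge(\tau/4)n^{-y(e)}\nu(e)$ on the support of $\nu$. Hence $D(\nu\|\bar q)\le\mathbb EY+o(1)$. □

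We return to natural logarithms. Let $\mathcal L$ be the set of outputs $q\ge n^{-d-1}$ of programs of length at most $n^{4\gamma}$. Then $|\mathcal L|\le\exp(O(n^{4\gamma}\log n))$.

THEOREM 3.1. *Suppose (1.1) holds. For every optimal distribution $\mu$ and every distribution $\nu\le2\mu$, there is $q\in\mathcal L$ with $D(\nu\|q)\le S(\nu)/(1-\theta)+o(1)$.*

*Proof.* Take $\beta$ from Lemma 3.2. Use Lemma 3.5 with $\eta=\beta/(10A)$, and assume $\delta\le\beta/10$.

Start with $U=E$. While $\mu(U)\ge n^{-\delta}$, we have $S(\mu|_U)\le D(\mu|_U\|\mu)\le\delta\log n$. Lemma 3.5 and (2.1) then give $q'$ with $D(\mu|_U\|w[q'])\le(\beta/5)\log n$. By (F1), the edges of $U$ on which $\mu|_U\le n^{\beta/2}w[q']$ carry at least half of its mass. Remove them from $U$.

This ends after $m=O(\log n)$ rounds. The average $\hat q$ of the distributions $q'$ satisfies $w[\hat q]\ge m^{-A}w[q']$ for each of them. So, with $B=E\setminus U$, we have $\nu|_B\le n^\beta w[\hat q]$. Lemma 3.2 applied to $\nu|_B$ gives $q\in\mathcal L$. By convexity,
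$$D(\nu\|q)\le\nu(B)D(\nu|_B\|q)+2n^{-\delta}(d+1)\log n,$$
and (2.4) completes the proof. □

## 4. The algorithm

### 4.1. A pointwise inequality

For $t\in(0,\infty)^d$ put $f_i=t_i-1$ and $t^+=\prod t_i^{a_i}$. Define
$$\psi(y)=y-1-\log y,\qquad \chi(y)=\min(y^2,|y|),\qquad Q(f)=\sum_i a_if_i^2-\Big(\sum_i a_if_i\Big)^2,$$
$$\Xi_s(t)=\frac1s\sum_i a_i\big[\psi(t_i)-\psi((1-s)t_i+st^+)\big].$$
The last function will measure the progress of a damped power step.

LEMMA 4.1. *There are $c,C,\kappa>0$ such that the following holds for all sufficiently small $s>0$ and all $t$. With $M=\max|f_i|$ and $m=\min|f_i|$,*

(i) *$|\Xi_s(t)-Q(f)|\le C(s+M)M^2$ if $M\le1/2$;*

(ii) *$\Xi_s(t)\ge c\chi(M)-C(1+t^+)\min(m^2,1)\,1[m>\kappa\min(M,1)]$.*

*Proof.* We have

$$\Xi_s(t)=\sum_i a_i\big[t_i-t^++s^{-1}\log(1+s(t^+/t_i-1))\big]\ge\sum_i a_it_i-A(t^++2).\tag{4.1}$$

Taylor expansion gives (i). For any fixed $\kappa$, (i) and (4.1) give (ii) when $m>\kappa\min(M,1)$.

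Suppose then that $|f_j|\le\kappa\min(M,1)$ for some $j$, where $\kappa\le1/2$. We show $\Xi_s\ge c\chi(M)$ in four cases.

If $M$ is small, the Cauchy–Schwarz inequality over the indices other than $j$ gives $Q(f)\ge(1-\theta)\sum a_if_i^2-O(\kappa M^2)$. Now use (i), with $\kappa$ and $s$ small.

If $\max t_i$ is large, then $t^+\le2(\max t_i)^\theta$, and (4.1) suffices.

If $\max t_i$ is bounded and the least coordinate $t_i$ is small, then $t^+/t_i\ge t_i^{\theta-1}/2$. For small $t_i$ and $s$, the $i$th logarithmic term in (4.1) exceeds any prescribed constant, while all other terms are bounded below.

In the remaining case, $t$ lies in a compact subset of $(0,\infty)^d$ that excludes $(1,\dots,1)$. There $\Xi_s$ converges uniformly, as $s\to0$, to
$$\Theta(t)+t^+\Theta(1/t),\qquad\text{where }\ \Theta(t)=1+\sum_i a_i(t_i-1)-t^+ .$$
When $t_j=1$, both terms are positive by the weighted AM–GM inequality, because $\sum_{i\ne j}a_i<1$. Compactness gives the claim for small $\kappa$ and $s$. □

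### 4.2. Local steps

Fix an optimal distribution $\mu$. Expectations below are taken under $\mu$. For positive probability vectors $r$, put
$$f_i=\frac{r_i}{\mu_i}-1,\qquad h=\sum_i a_iD(\mu_i\|r_i),\qquad \bar h=\sum_i\mathbb E\chi(f_i).$$
Since $h=\sum a_i\mathbb E\psi(1+f_i)$,

$$c\bar h\le h\le C\bar h\log\big(2/\min_{i,v}r_i(v)\big).\tag{4.2}$$

Let $k$ be a large constant and $\lambda=16^{-k}/k$. We use two kinds of steps.

- A *damped power step* replaces every $r_i$ by $(1-1/k)r_i+\bar w[r]_i/k$.
- A *list step* chooses $i$, $q\in\mathcal L$, and a power of two $\alpha\le1$. It replaces $r_i$ by the normalization of $r_ie^{-\alpha u}$, where $u$ is $(2/\lambda)(\sqrt{q_i/r_i}-1)$ clipped to $[-1,1]$.

When the power step stalls, the error $f$ points in a direction along which $F$ is almost flat. Moving a fixed distance from $\mu$ in that direction gives a distribution with small slack, so Theorem 3.1 supplies the direction.

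LEMMA 4.2. *There are constants $k,h_0,c_0>0$ such that, if $0<h\le h_0$, then the damped power step or a list step with $\alpha\ge c_0\sqrt{\bar h}$ lowers $h$ by at least $c_0\bar h$.*

*Proof.* The constants $c,C$ below do not depend on $k$. We choose $k$ large and then $h_0$ small.

Put $t_i=1+f_i(e_i)$, so that $w[r]=t^+\mu$. By (2.1), $Z(r)\ge e^{-h}\ge1/2$. The damped power step is therefore the normalization of $(1-s)r_i+s\,w[r]_i$ for some $s\in[1/k,2/k]$. Normalizing a vector does not increase $\mathbb E\psi(r_i/\mu_i)$. So, by Jensen's inequality, the step lowers $h$ by at least $s\,\mathbb E\Xi_s(t)$. We may therefore assume

$$\mathbb E\Xi_s(t)\le\bar h/k.\tag{4.3}$$

*Truncation.* Consider the $k$ thresholds $\tau=2^l\sqrt{\bar h}$ with $k\le l<2k$. For small $h_0$, all are at most $1/k$. The sum of $\tau|y|\,1[|y|>\tau]$ over these thresholds is at most $2\chi(y)$. Hence, for one of them, the functions $\zeta_i=f_i1[|f_i|>\tau]$ satisfy

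$$\tau\sum_i\mathbb E|\zeta_i|\le2\bar h/k.\tag{4.4}$$

Put $\phi_i=f_i-\zeta_i$ and $\omega=\sqrt{\bar h}/\tau\in[4^{-k},2^{-k}]$.

We use $M$ and $m$ as in Lemma 4.1. By part (i) of that lemma and (4.4), the edges with $M\le\tau$ contribute at least $\mathbb EQ(\phi)-C\bar h/k$ to $\mathbb E\Xi_s$. On the other edges we use part (ii). For $0<y\le1$, the set $\{|f_i|>y\}$ has mass at most $2\bar h/y^2$ under both $\mu_i$ and $r_i$. So (2.2) gives
$$\mathbb E\big[(1+t^+)1[m>y]\big]\le C(\bar h/y^2)^A.$$
Summing over $y=\kappa\tau,2\kappa\tau,\dots$ bounds the mean of the negative term in (ii), over these edges, by $C\bar h\,\omega^{2(A-1)}\le C\bar h/k$. With (4.3), we obtain

$$\mathbb EQ(\phi)+c\sum_i\mathbb E\chi(\zeta_i)\le C\bar h/k.\tag{4.5}$$

*An almost flat direction.* Let $v_i=(\phi_i-\mathbb E\phi_i)/(2\tau)$, so that $|v_i|\le1$. Since $\mathbb Ef_i=0$, (4.4) gives $|\mathbb E\phi_i|\le\sqrt{\bar h}/k$. For small $y$,

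$$1-Z\big((\mu_i(1+yv_i))_i\big)=\tfrac12y^2\,\mathbb EQ(v)+O(y^3).\tag{4.6}$$

As $Z\le1$, we have $\mathbb EQ(v)\ge0$. Now (4.5) gives both $\mathbb EQ(v)\le C\omega^2/k$ and $\sum\mathbb E\chi(\zeta_i)\le C\bar h/k$. Since $\sum\mathbb E\phi_i^2=\bar h-\sum\mathbb E\chi(\zeta_i)$, some $i$ satisfies
$$\omega^2/(8d)\le\mathbb Ev_i^2\le\omega^2.$$

*Finding the direction in the list.* Put $r'_l=\mu_l(1+\lambda v_l)$ for all $l$, and $\nu=\bar w[r']\le2\mu$. Since $\lambda\le\omega^2/k$, (2.1) and (4.6) give
$$S(\nu)+\sum_l a_lD(\nu_l\|r'_l)=-\log Z(r')\le C\lambda^2\omega^2/k.$$
Take $q\in\mathcal L$ from Theorem 3.1. Divergence dominates squared Hellinger distance, and $\lambda\omega$ is bounded below independently of $n$. Hence
$$\|\sqrt{q_i}-\sqrt{r_i'}\|_2\le C\lambda\omega/\sqrt k.$$
It follows that $(2/\lambda)(\sqrt{q_i/\mu_i}-1)$ is within $C\omega/\sqrt k$ of $v_i$ in $L^2(\mu_i)$. Clipping does not increase this distance. Replacing $\mu_i$ by $r_i$ changes the clipped function pointwise by at most $C\min(|f_i|,1)/\lambda$, and so by at most $C\sqrt{\bar h}/\lambda$ in $L^2(\mu_i)$.

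Thus, for small $h_0$, the function $u$ of the list step is within $C\omega/\sqrt k$ of $v_i$. By (4.4), for large $k$,
$$\mathbb E_{r_i}u-\mathbb E_{\mu_i}u=\mathbb E[uf_i]\ge2\tau\,\mathbb E[uv_i]-2\,\mathbb E|\zeta_i|\ge\frac{\bar h}{8d\tau}\ge\frac{4^{-k}\sqrt{\bar h}}{8d}.$$
Apply (F2) to $-u$, with $\alpha$ the largest power of two not exceeding the last bound. □

### 4.3. Main result

Put $\varepsilon_1=(\min_i a_i)\,\varepsilon^{2\max_i p_i}/8$.

ALGORITHM 4.1.

**Step 0.** For each connected component of $E$, carry out Steps 1 and 2.

**Step 1.** Compute $\mathcal L$ by enumerating programs.

**Step 2.** Start from the marginals of each $q\in\mathcal L$, and try every sequence of $O(\log^2(n/\varepsilon))$ damped power steps and list steps with $\alpha\ge\varepsilon_1/n$. After each step, mix the uniform vector into each $r_i$ with weight $(\varepsilon_1/n)^2$.

**Step 3.** Output $x^i=r_i^{a_i}$, $i=1,\dots,d$, for every $r$ encountered.

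THEOREM 4.1. *Fix $d\ge2$, rational exponents satisfying (1.1), and $\gamma>0$. Given a nonzero nonnegative rational tensor and $0<\varepsilon\le1/2$, an $\varepsilon$-list for $(P)$ can be computed deterministically in time*
$$\exp\!\big(O(n^\gamma\log^3(1/\varepsilon))\big)\cdot\mathrm{poly}(\text{input length}).$$
*The number of points in the list is at most the first factor.*

*Proof.* We may assume $\gamma<1$. Use $\gamma/5$ as the parameter of section 3. Let $x_*$ be a nonnegative global solution, with optimal distribution $\mu$, and consider the component given by Lemma 2.2. By Theorem 3.1 with $\nu=\mu$, one starting point has $h=o(1)$.

All entries of $r$ remain at least $(\varepsilon/n)^{O(1)}$, and each mixing increases $h$ by $O(\varepsilon_1^2/n^2)$. By Lemma 4.2 and (4.2), while $h>\varepsilon_1$ some permitted step, followed by mixing, multiplies $h$ by at most $1-c/\log(n/\varepsilon)$. So one sequence in Step 2 reaches $h\le\varepsilon_1$. Pinsker's inequality then gives
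$$\|x^i-x_*^i\|_{p_i}^{p_i}\le\|r_i-\mu_i\|_1\le\sqrt{2h/a_i}\le\varepsilon^{p_i}/2 .$$
Each step has $O(|\mathcal L|\log(n/\varepsilon))$ choices. The number of sequences is therefore $\exp(O(n^{4\gamma/5}\log^3(n/\varepsilon)))$, which is within the stated bound.

It remains to account for rounding. Thresholds such as $n^{-\beta}$ can be replaced by nearby rationals, after which Lemma 3.1 and the projection use only rational arithmetic. In section 3, round the result $q$ of each step, before any projection, to a distribution with $O(\log n)$-bit entries that is at least $(1-n^{-2})q$. This adds $O(n^{-2})$ per step to any divergence from it, which is negligible against every gain and error term used there. In Step 2, relative precision $(\varepsilon/n)^{O(1)}$ suffices for the same reason. The outputs are rounded down. □

The exponential time hypothesis (ETH) [16] asserts that, for some $c>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{cm})$.

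COROLLARY 4.1. *Let all exponents be fixed and rational.*

(i) *Let $d\ge3$ and $d-1<p<d$. A form of degree $d$ with nonnegative coefficients can be maximized over the $\ell^p$ sphere, to relative accuracy $\varepsilon$, within the time bound of Theorem 4.1. The same holds for a bihomogeneous form of total degree $d$ with nonnegative coefficients over two $\ell^p$ spheres.*

(ii) *For $1<p<q$, the $p\to q$ norm of a nonnegative $n\times n$ matrix can be computed to relative accuracy $\varepsilon$ within the same bound.*

(iii) *Assume ETH. Under (1.1), computing $\Lambda$ to inverse-polynomial relative accuracy is not NP-hard under deterministic polynomial-time reductions. For $d\ge3$, the largest common exponent at which this task is NP-hard is $d-1$.*

*Proof.* For (i), write the form with a symmetric or partially symmetric tensor, and combine Theorem 4.1 with Lemma 2.1. For (ii), take $a_1=1/p$ and $a_2=1-1/q$, which satisfy (1.1).

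For (iii), a reduction combined with Theorem 4.1 for small $\gamma$ would solve 3-SAT in time $2^{O(\sqrt m)}$. The exponents $p\ge d$ give convex programs, and $p=d-1$ is covered by Theorem 2.1. □

## 5. Conclusion

The convex relaxation of [25] raises the exponent to $d$. We have shown that any fixed rational exponent between $d-1$ and $d$ already allows all nonnegative global solutions to be located, to inverse-polynomial accuracy, in subexponential time. For trilinear forms, ETH makes the Euclidean sphere the last NP-hard case at this accuracy.

The algorithm has very large constants and is not intended for practical use. We do not know whether its running time can be made quasi-polynomial. We also leave open the noninteger exponents below $d-1$. The reduction in Theorem 2.1 needs an integer exponent, and it is natural to ask whether the integers are the only NP-hard exponents in $(1,d)$.

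## REFERENCES

[1] S. ARORA, B. BARAK, AND D. STEURER, *Subexponential algorithms for unique games and related problems*, J. ACM, 62 (2015).

[2] L. BARATCHART, M. BERTHOD, AND L. POTTIER, *Optimization of positive generalized polynomials under $l_p$ constraints*, J. Convex Anal., 5 (1998), pp. 353–379.

[3] B. BARAK, F. BRANDÃO, A. HARROW, J. KELNER, D. STEURER, AND Y. ZHOU, *Hypercontractivity, sum-of-squares proofs, and their applications*, in Proc. STOC, 2012.

[4] B. BARAK, J. KELNER, AND D. STEURER, *Rounding sum-of-squares relaxations*, in Proc. STOC, 2014.

[5] A. BHASKARA AND A. VIJAYARAGHAVAN, *Approximating matrix $p$-norms*, in Proc. SODA, 2011.

[6] V. BHATTIPROLU, M. GHOSH, V. GURUSWAMI, E. LEE, AND M. TULSIANI, *Weak decoupling, polynomial folds, and approximate optimization over the sphere*, in Proc. FOCS, 2017.

[7] V. BHATTIPROLU, M. GHOSH, V. GURUSWAMI, E. LEE, AND M. TULSIANI, *Inapproximability of matrix $p\to q$ norms*, arXiv:1802.07425.

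[8] E. CARLEN AND D. CORDERO-ERAUSQUIN, *Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities*, Geom. Funct. Anal., 19 (2009), pp. 373–405.

[9] S. FRIEDLAND AND S. GAUBERT, *Complexity of geometric programming in the Turing model and application to nonnegative tensors*, arXiv:2301.10637.

[10] S. FRIEDLAND, S. GAUBERT, AND L. HAN, *Perron–Frobenius theorem for nonnegative multilinear forms and extensions*, Linear Algebra Appl., 438 (2013), pp. 738–749.

[11] A. GAUTIER, M. HEIN, AND F. TUDISCO, *Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains*, arXiv:2002.02447.

[12] A. GAUTIER, F. TUDISCO, AND M. HEIN, *A unifying Perron–Frobenius theorem for nonnegative tensors via multi-homogeneous maps*, arXiv:1801.04215.

[13] T. S. HAN, *Nonnegative entropy measures of multivariate symmetric correlations*, Inform. Control, 36 (1978), pp. 133–156.

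[14] M. HERBSTER AND M. WARMUTH, *Tracking the best linear predictor*, J. Mach. Learn. Res., 1 (2001), pp. 281–309.

[15] S. HOPKINS AND S. TIEGEL, *Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications*, arXiv:2605.25303.

[16] R. IMPAGLIAZZO AND R. PATURI, *On the complexity of $k$-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

[17] T. S. MOTZKIN AND E. G. STRAUS, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[18] Y. NESTEROV, *Random Walk in a Simplex and Quadratic Optimization over Convex Polytopes*, CORE Discussion Paper 2003/71.

[19] V. NIKIFOROV, *Analytic methods for uniform hypergraphs*, arXiv:1308.1654.

[20] V. NIKIFOROV, *The $p$-norm of hypermatrices with symmetries*, arXiv:1906.10787.

[21] M. PIRAZZINI AND D. SPIELMAN, *A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices*, arXiv:2611.09601.

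[22] L. TREVISAN, M. TULSIANI, AND S. VADHAN, *Regularity, boosting, and efficiently simulating every high-entropy distribution*, in Proc. CCC, 2009.

[23] A. WYNER, *The common information of two dependent random variables*, IEEE Trans. Inform. Theory, 21 (1975), pp. 163–179.

[24] Z. ZHANG AND R. YEUNG, *On characterization of entropy function via information inequalities*, IEEE Trans. Inform. Theory, 44 (1998), pp. 1440–1452.

[25] G. ZHOU, L. CACCETTA, K. L. TEO, AND S.-Y. WU, *Nonnegative polynomial optimization over unit spheres and convex programming relaxations*, SIAM J. Optim., 22 (2012), pp. 987–1008.
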